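# Robustness of classifiers in a generic basis: universality without flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

The known relations between robustness to uniform $\ell_p$ noise and $\ell_p$ distance to the decision boundary rest on two hypotheses: the boundary is nearly flat, and it is generically oriented with respect to the coordinate basis. We drop the first hypothesis. For every classifier and every input, in most orthonormal bases, a high-dimensional noise acts only through its Euclidean length. After Gaussian smoothing at level $\sigma$, a worst-case adversary acts only through the mean width of its perturbation set.

The second statement is a Dvoretzky-type theorem for smoothed bounded functions, with an asymptotically exact constant. Up to a lower-order term, it holds when the radius of the perturbation set times its mean width is $o(\sigma^2\sqrt d)$, and this range is optimal. We deduce that the dependence on $p$ of the gap between random and adversarial robustness is universal. We also prove versions of both halves of the $\sqrt d$ law for arbitrary classifiers, with sharp constants for all $p>1$.

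## 1 Introduction

Classifiers that withstand heavy random noise can often be fooled by tiny worst-case perturbations (Szegedy et al., 2014). Franceschi, Fawzi and Fawzi (2018) quantified this gap in every $\ell_p$ norm. For $p>1$, they found that the robustness to noise drawn from the $\ell_p$ ball exceeds the $\ell_p$ distance to the decision boundary by a factor of order $\sqrt d$. They also proposed a formula for the dependence on $p$, and observed that it fits a deep network.

Their derivation uses two hypotheses. The first is that the boundary stays close to a hyperplane throughout a ball large enough to contain the noise. The second is that the normal to this hyperplane is a random direction in the basis that defines the $\ell_p$ norms. The first hypothesis is strong and hard to verify, and it reduces the problem to the linear case. Our aim is to determine what remains true without it.

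We therefore let the classifier and the input be arbitrary, and take only the basis to be random. The adversary sees the basis before choosing its perturbation. No assumption is made on the data distribution. We prove the following results.

- For every classifier, the probability that a noise changes the label is determined by the law of its Euclidean length. The exceptional bases have probability exponentially small in the effective dimension of the noise (Theorem 1).
- Against any Gaussian-smoothed classifier, an arbitrary perturbation set is as strong as the Euclidean ball of the same mean width, and no stronger. This is our main result (Theorems 2 and 3). For $\ell_p$ balls with $p\ge2$, it holds up to Euclidean radius $o(\sigma d^{1/4})$, and the exponent $1/4$ is optimal.
- For smoothed classifiers, the ratio of random to adversarial robustness in $\ell_p$ is an explicit universal function of $p$ times the ratio in $\ell_2$ (Theorem 4). For arbitrary classifiers, robustness to noise gives both a guarantee and a limit on $\ell_p$ robustness, and linear classifiers are extremal for both (Theorem 5).

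**Related work.** The Euclidean $\sqrt d$ law was proved for linear classifiers by Fawzi et al. (2015), and under a curvature bound by Fawzi et al. (2016), who also treat random subspaces. For linear classifiers, changing the norm merely rescales the robustness (Risse et al., 2020). For nonlinear classifiers in a fixed basis, different norms can behave very differently (Tramèr and Boneh, 2019).

Two Euclidean results need no flatness. Gaussian isoperimetry shows that errors under noise force adversarial examples (Fawzi et al., 2018; Ford et al., 2019). Randomized smoothing converts robustness to noise into an $\ell_2$ certificate (Cohen et al., 2019), with known limits for other norms in a fixed basis (Yang et al., 2020). Theorem 5 extends both results to generic $\ell_p$ norms.

For functions of a few linear forms, Theorems 1 and 2 correspond to the central limit theorem for convex bodies (Klartag, 2007) and to Dvoretzky's theorem (Milman, 1971). Theorem 1 is a sampling result in the spirit of Klartag and Regev (2011). It follows quickly from an entropy inequality of Barthe et al. (2011).

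The closest predecessors of Theorem 2 are the comparison theorems of Gordon (1988) and the chaining argument of Schechtman (2006). The former concern Gaussian matrices, which distort the perturbation set, and the latter loses a constant factor. We start from Schechtman's argument and remove this factor by conditioning on a noisy observation, as in stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). We also use the information bound on selection bias of Russo and Zou (2016).

**Outline.** Section 2 sets up the model. Section 3 treats random noise and Section 4 treats adversarial perturbations. Section 5 relates the two and shows that the ranges of validity are optimal. All proofs are in the appendices.

## 2 Definitions and notations

A classifier is a Borel map $g:\mathbb R^d\to\{1,\dots,L\}$, with $d\ge4$. We write $|\cdot|$ for the Euclidean norm, $B_p$ for the unit $\ell_p$ ball, and $p'$ for the conjugate exponent. The vector $G$ is standard Gaussian, $\theta$ is uniform on the unit sphere, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive universal constants.

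The basis consists of the columns of a Haar-distributed matrix $U\in SO(d)$, so a perturbation with coordinates $a$ moves $x$ to $x+Ua$. For a linear classifier, this is the random normal model of Franceschi et al. (2018).

For a noise $v\sim\nu$, define
$$q_U(\alpha)=\mathbb P_v\{g(x+\alpha Uv)\ne g(x)\},\qquad r_{\nu,\varepsilon}(x)=\inf\{\alpha\ge0:\ q_U(\alpha)\ge\varepsilon\}.$$
We write $r_{p,\varepsilon}$ when $\nu$ is uniform on $B_p$, and $r_{\Sigma,\varepsilon}$ when $\nu=\mathcal N(0,\Sigma)$. For a norm with unit ball $K$, the distance to the decision boundary is
$$r_K^*(x)=\inf\{\|a\|_K:\ g(x+Ua)\ne g(x)\},$$
and $r_p^*=r^*_{B_p}$. The Euclidean quantities $r_{2,\varepsilon}$, $r_{I/d,\varepsilon}$ and $r_2^*$ do not depend on $U$.

For a compact set $T$, the support function, mean width and radius are
$$h_T(w)=\max_{a\in T}\langle a,w\rangle,\qquad m(T)=\mathbb E\,h_T(\theta),\qquad R(T)=\max_{a\in T}|a|.$$

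Finally, the smoothing of $g$ at level $\sigma$ is the classifier
$$g_\sigma(x)=\operatorname{argmax}_k\ \mathbb P\{g(x+\sigma G)=k\},$$
with ties broken by the smallest index.

## 3 Robustness to random noise

The response of $g$ to isotropic noise at $x$ is described by a function of one variable,
$$\varphi(\rho)=\mathbb P\{g(x+\rho\theta)\ne g(x)\}.$$
In a generic basis, this function also determines the response to other noises. For a noise with no atom at $0$, define the effective dimension
$$n(\nu)=\big\|\,\mathbb E[vv^T/|v|^2]\,\big\|_{\rm op}^{-1}.$$

**Theorem 1.** *Let $g$ be any classifier, $x$ any input, and $\bar q(\alpha)=\mathbb E\,\varphi(\alpha|v|)$. For all $\alpha,\eta>0$,*
$$\mathbb P_U\{|q_U(\alpha)-\bar q(\alpha)|\ge\eta\}\le2e^{-n(\nu)\eta^2}.$$
*Uniform $\ell_p$ noise has $n(\nu)=d$, and $\mathcal N(0,\Sigma)$ has $n(\nu)\ge\operatorname{Tr}\Sigma/\|\Sigma\|_{\rm op}$. For these two families and all $0<\alpha_0\le\alpha_1$,*
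$$\mathbb P_U\Big\{\sup_{\alpha_0\le\alpha\le\alpha_1}|q_U(\alpha)-\bar q(\alpha)|>3\eta\Big\}\le2\Big(1+\frac d\eta\ln\frac{\alpha_1}{\alpha_0}\Big)e^{-n(\nu)\eta^2}.$$

Uniform $\ell_\infty$ noise and Gaussian noise are nearly mutually singular in high dimension, so a classifier can tell them apart in any given basis. The theorem shows that, beyond differences in length, it can do so only in an exponentially small fraction of bases.

## 4 Robustness to adversarial perturbations

### 4.1 A Dvoretzky theorem for smoothed functions

The adversarial case requires some regularity. Suppose the decision region of $x$ is a Euclidean ball centered at $x$. Then the strength of a perturbation set is its radius, whereas for a halfspace it is its mean width. We show that a small amount of smoothing removes every such discrepancy.

For a Borel function $f:\mathbb R^d\to[0,1]$, let
$$u_s(r)=\mathbb E f(r+sG).$$
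When $f(z)$ indicates an error at $x+z$, this is the success probability of the perturbation $r$ in the presence of noise.

**Theorem 2.** *Let $f:\mathbb R^d\to[0,1]$ be Borel. Let $T\ne\{0\}$ be compact and star-shaped about $0$, with mean width $m$ and radius $R$. Let $\sigma>0$ and $\eta\in(0,1]$ satisfy*
$$R\,\big(m+\sigma\sqrt{\ln d}\big)\le\eta^4\sigma^2\sqrt d.\tag{1}$$
*Set $\sigma_+=\sqrt{\sigma^2+R^2/d}$. With probability at least $1-2\exp(-c\eta^2\sigma^2d/R^2)$,*
$$\max_{|r|\le m}\ \min_{\sigma\le s\le\sigma_+}u_s(r)-C\eta\ \le\ \max_{a\in T}u_\sigma(Ua)\ \le\ \max_{|r|\le(1+\eta)m}\ \max_{\sigma\le s\le\sigma_+}u_s(r)+C\eta.$$

Condition (1) forces $\sigma_+\le(1+\eta^8)\sigma$. If $R=o(\sigma d^{1/4})$, then $u_s=u_\sigma+o(1)$ uniformly over this interval. In that case, maximizing over $UT$ and maximizing over a Euclidean ball of radius $(1+o(1))m$ give the same value, up to $o(1)$.

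The theorem does not follow by projecting $T$ onto a few directions. For example, take $\sigma=1$ and let $f$ be the indicator of $\{\max_iz_i>2\sqrt{\ln d}\}$. Then $u_\sigma$ already responds to each of the $d$ coordinate directions at radius $3\sqrt{\ln d}$.

The upper bound is the main point, and its proof has three steps.

1. Any attack chosen after seeing $U$ can be written as white noise plus a vector of length $O(m)$.
2. Smoothing makes these two terms act as if they were independent. It also allows the short vector to be replaced by its conditional mean given a noisy observation.
3. This observation carries little information about $U$. The conditional mean therefore points in a direction where $UT$ has its typical width, so its length is at most $(1+o(1))m$.

### 4.2 Distance to the decision boundary

We now apply Theorem 2 to $g_\sigma$. Let $y=g_\sigma(x)$. The lead of a class $k\ne y$ after the perturbation $r$ is
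$$M_{k,s}(r)=\mathbb P\{g(x+r+sG)=k\}-\mathbb P\{g(x+r+sG)=y\}.$$
For a tolerance $\eta$ and a compact interval $J\ni\sigma$, define
$$\begin{aligned}\delta^-&=\min\{|r|:\ \text{for some }k\ne y\text{ and some }s\in J,\ M_{k,s}(r)\ge-\eta\},\\ \delta^+&=\min\{|r|:\ \text{for some }k\ne y\text{ and all }s\in J,\ M_{k,s}(r)\ge\eta\}.\end{aligned}$$
These are purely Euclidean quantities, and $\delta^-\le r_2^*(x)\le\delta^+$ for the classifier $g_\sigma$.

**Theorem 3.** *Let $g$ be any classifier, $x$ any input, and $K$ the unit ball of any norm. Let $\eta\in(0,1)$, $J=[\sigma,(1+\eta)\sigma]$ and $R=\delta^+R(K)/m(K)$. Assume*
$$R\,\big(\delta^++\sigma\sqrt{\ln d}\big)\le c\,\eta^4\sigma^2\sqrt d.$$
*Then, with probability at least $1-2L\exp(-c\eta^2\sigma^2d/R^2)$, the classifier $g_\sigma$ satisfies*
$$(1-\eta)\,\delta^-\le m(K)\,r_K^*(x)\le\delta^+.$$
*The same statement holds with $J=\{\sigma\}$ if, in addition, $R^2\le\eta\sigma^2\sqrt d/4$.*

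Thus the formula $r_K^*\approx r_2^*/m(K)$ for linear classifiers holds for smoothed classifiers of any shape. For $\ell_p$ norms with $p\ge2$, it suffices that $\sigma\gg d^{-1/4}\delta^+$. This is much less than the level $\sigma\asymp r_2^*$ at which noise starts to change the label of a linear classifier.

## 5 Relation between the two robustnesses

### 5.1 Dependence on $p$

For $p\in(1,\infty]$, let
$$\mu_p=\sqrt2\left(\frac{\Gamma\big(\frac{p'+1}2\big)}{\sqrt\pi}\right)^{1/p'},\qquad\beta_p=p^{1/p}\sqrt{\frac{\Gamma(3/p)}{\Gamma(1/p)}},\qquad\beta_\infty=\frac1{\sqrt3}.$$

Both robustnesses are defined by thresholds, so an exact formula requires these thresholds to be crossed without a plateau. Fix $\varepsilon\in(0,1)$, and consider a sequence of smoothed classifiers $g_\sigma$ and inputs $x$, with $d\to\infty$ and $0<r_2^*<\infty$. In this subsection all quantities, including $\varphi$, refer to $g_\sigma$.

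We call the sequence *nondegenerate* if there are radii $\rho_*$ with the following property. For every $\lambda\in(0,1/2)$ there is $\eta>0$ such that, for large $d$:

- (i) $(1-\lambda)r_2^*\le\delta^-\le\delta^+\le(1+\lambda)r_2^*$, with $J=\{\sigma\}$;
- (ii) $\varphi\le\varepsilon-\eta$ on $[0,(1-\lambda)\rho_*]$, and $\varphi\ge\varepsilon+\eta$ on $[(1+\lambda)\rho_*,(1+2\lambda)\rho_*]$.

**Theorem 4.** *Consider a nondegenerate sequence for which $L$ and $\rho_*/r_2^*$ are at most polynomial in $d$. Fix $p\in(1,\infty]$, and assume one of the following:*

- *$d^{\max(0,\,1/p-1/2)}\,r_2^*=o(\sigma d^{1/4})$;*
- *$r_2^*=O(\sigma)$, and (i) also holds with $J=[\sigma,(1+\eta)\sigma]$.*

*Then, in probability over the basis,*
$$\frac{r_{p,\varepsilon}(x)}{r_p^*(x)}=(1+o(1))\,\frac{\mu_p}{\beta_p}\cdot\frac{r_{2,\varepsilon}(x)}{r_2^*(x)}.$$
*Moreover, $r_{\Sigma,\varepsilon}(x)=(1+o(1))\,r_{2,\varepsilon}(x)$ whenever $\operatorname{Tr}\Sigma=1$ and $\|\Sigma\|_{\rm op}=o(1/\ln d)$.*

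The constant $\mu_p$ is the one computed by Franceschi et al. (2018) for a random hyperplane. The factor $\beta_p$ is absorbed in their unspecified constants. The theorem shows that, in a generic basis, agreement with the linear dependence on $p$ is not evidence of a flat boundary.

### 5.2 The $\sqrt d$ law

The Euclidean ratio need not be of order $\sqrt d$ at every point, as the example of a ball shows. However, each half of the law has a version that holds for all classifiers, with no nondegeneracy condition.

Fix $\varepsilon\in(0,1/2)$ and let $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$. Let $g$ be any classifier with $0<r_{I/d,\varepsilon}(x)<\infty$, and set
$$\sigma_0=\frac{r_{I/d,\varepsilon}(x)}{\sqrt d},\qquad\Lambda_p=\frac{z_\varepsilon\sigma_0}{m(B_p)}.$$
A linear classifier with the same robustness to white noise has $r_p^*\sim\Lambda_p$. For $p>1$, uniform $\ell_p$ noise of the same Euclidean length as $\sigma_0G$ has $\ell_p$ radius asymptotic to $\frac{\mu_p}{\beta_pz_\varepsilon}\sqrt d\,\Lambda_p$.

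**Theorem 5.** *Fix $p\in(1,\infty]$. The following hold as $d\to\infty$, uniformly in $g$, $x$ and $L$.*

*(a) Let $\sigma=(1-1/\ln d)\sigma_0$. With probability $1-o(1)$, the classifier $g_\sigma$ assigns the label $g(x)$ to every point $x+Ua$ with $\|a\|_p\le(1-o(1))\Lambda_p$. For $p=1$, the same holds with radius $c_\varepsilon\Lambda_1$, where $c_\varepsilon>0$.*

*(b) For every fixed $t>0$,*
$$\mathbb P_{G,U}\Big\{\exists a:\ \|a\|_p\le\frac{t\sigma_0}{m(B_p)},\ \ g(x+\sigma_0G+Ua)\ne g(x)\Big\}\ge\Phi(t-z_\varepsilon)-o(1).$$

Linear classifiers attain both bounds for $p>1$.

For $1<p<2$, the radius in (a) exceeds the one implied by the Euclidean certificate by a factor of order $d^{1/p-1/2}$. For $p=1$, the factor is of order $\sqrt{d/\ln d}$.

Part (b) concerns the original classifier, with no smoothing. It is an asymptotically sharp Gaussian isoperimetric inequality for a generic $\ell_p$ norm. Taking $t=z_\varepsilon$ shows that a fraction at least $1/2-o(1)$ of noisy inputs lie within $\ell_p$ distance $\Lambda_p$ of a point labeled differently from $x$.

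### 5.3 Optimality

**Proposition 1.** *Let $\sigma=1$ and fix any $\lambda>0$.*

*(a) There are $f$ and $T$ with $R=\lambda d^{1/4}$ and $m\sim R/\sqrt2$ such that, in every basis, $\max_{a\in T}u_1(Ua)$ exceeds $\max_{|r|\le(1+o(1))m}\max_{1\le s\le\sigma_+}u_s(r)$ by a positive constant.*

*(b) There is a smoothed classifier satisfying (i), with $r_2^*\sim\lambda d^{1/4}$, for which $m(B_\infty)\,r_\infty^*/r_2^*\to\sqrt{2/\pi}$ in every basis.*

*(c) There is a smoothed classifier satisfying (i), with $r_2^*\asymp1$, for which $m(B_p)\,r_p^*/r_2^*\to0$ in every basis whenever $1<p<4/3$.*

Part (a) shows that the scale $\sqrt d$ in (1) is optimal, and part (b) does the same for the scale $d^{1/4}$ in Theorem 4. When $r_2^*\asymp\sigma$, a single noise level suffices for $p>4/3$. Part (c) shows that an interval of levels is needed below this exponent.

## 6 Conclusion

In a generic basis, the links between the different noise models and the different norms do not depend on flatness. A noise acts through its length. Against a slightly smoothed classifier, an adversary acts through its mean width.

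Both qualifications are necessary. A classifier that reads a single pixel violates the conclusions in the pixel basis, and Proposition 1 limits how far the smoothing can be reduced. We have not obtained the sharp constant for $p=1$, nor optimized the exponent of $\eta$ in (1). It would also be useful to find a checkable condition on a fixed basis that could replace its randomness.

## A Preliminary Results

We use the following standard facts. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $\mathrm I$. Maximizers over compact sets are always chosen measurably.

**Concentration** (Ledoux, 2001; Meckes, 2019). If $F$ is $\ell$-Lipschitz on the unit sphere, or on $SO(d)$ with the Hilbert–Schmidt metric, then
$$\mathbb P\{|F-\mathbb EF|\ge t\}\le2e^{-cdt^2/\ell^2}.\tag{2}$$

**Talagrand's comparison theorem** (Vershynin, 2018, Section 8.6). If a centered continuous process satisfies $\|X_a-X_b\|_{\psi_2}\le\kappa|a-b|$ on a compact set $T$, then
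$$\mathbb E\max_{a\in T}X_a\le C\kappa\,\mathbb E\,h_T(G)\le C\kappa\sqrt d\,m(T).\tag{3}$$

**Information inequalities.** We use data processing, joint convexity of $\mathrm{KL}$, and the following three inequalities:

- Pinsker: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- Donsker–Varadhan: $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$.
- Talagrand's transport inequality: $W_2^2(P,Q)\le2\tau^2\,\mathrm{KL}(P\|Q)$ for $Q=\mathcal N(0,\tau^2I)$.

**Gaussian estimates.** The function $u_s$ is $1/s$-Lipschitz. The Neyman–Pearson lemma (see Cohen et al., 2019) gives
$$u_s(r)\le\Phi\big(\Phi^{-1}(u_s(0))+|r|/s\big).\tag{4}$$
For $t\ge0$, we have $\mathrm{KL}(\mathcal N(0,(1+t)I)\,\|\,\mathcal N(0,I))\le dt^2/4$. Hence
$$\mathrm{TV}\big(\mathcal N(0,(1+t)I),\mathcal N(0,I)\big)\le t\sqrt{d/8}.\tag{5}$$
For a closed set $A$, the Gaussian isoperimetric inequality states that
$$\mathbb P\{\operatorname{dist}(G,A)\le t\}\ge\Phi\big(\Phi^{-1}(\mathbb P\{G\in A\})+t\big).\tag{6}$$

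**The $\ell_p$ balls.** Since $m(B_p)=\mathbb E\|G\|_{p'}/\mathbb E|G|$, we have
$$m(B_p)\sim\mu_pd^{1/2-1/p}\quad(p>1),\qquad m(B_1)\sim\sqrt{2\ln d/d}.\tag{7}$$
In particular, $R(B_p)/m(B_p)\asymp d^{\max(0,1/p-1/2)}$ for fixed $p>1$.

For $p<\infty$, a uniform point of $B_p$ can be written as $v=\zeta^{1/d}Y/\|Y\|_p$. Here $\zeta$ is uniform on $[0,1]$, and the $Y_i$ are independent with density proportional to $e^{-|y|^p/p}$ (Barthe et al., 2005). The law of large numbers, applied directly when $p=\infty$, gives
$$|v|\big/\big(\beta_pd^{1/2-1/p}\big)\to1\quad\text{in probability}.\tag{8}$$

## B Robustness to Random Noise

The next lemma is due to Barthe et al. (2011), following the method of Carlen et al. (2004). We include the short proof.

**Lemma 1.** *Let $\psi$ be a bounded probability density on $SO(d)$, and let $\operatorname{Ent}\psi=\int\psi\ln\psi$. For a unit vector $\omega$, let $\psi^\omega=\mathbb E[\psi(U)\mid U\omega]$. Then*
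$$\mathbb E_v\operatorname{Ent}\psi^{v/|v|}\le\frac2{n(\nu)}\operatorname{Ent}\psi.$$

*Proof.* Identify tangent vectors at $U$ with antisymmetric matrices $B$ through $t\mapsto Ue^{tB}$. Let $H_\omega$ be the stabilizer of $\omega$, and let $\Pi_\omega$ be the projection onto the orthogonal complement of its Lie algebra. Then $\|\Pi_\omega B\|_{\rm HS}^2=2|B\omega|^2$, so
$$\mathbb E_v\|\Pi_{v/|v|}B\|^2_{\rm HS}\le\frac2{n(\nu)}\|B\|_{\rm HS}^2.$$

Suppose first that $\psi$ is smooth and positive. The function $\psi^\omega$ is the average of the right translates of $\psi$ by $H_\omega$, and $\nabla\psi^\omega=\Pi_\omega\nabla\psi^\omega$. The functional $\int\|\Pi_\omega\nabla\psi\|^2/\psi$ is convex and invariant under these translations. Writing $\mathcal J(\psi)=\int\|\nabla\psi\|^2/\psi$, we obtain
$$\mathbb E_v\,\mathcal J(\psi^{v/|v|})\le\mathbb E_v\int\frac{\|\Pi_{v/|v|}\nabla\psi\|^2}\psi\le\frac2{n(\nu)}\mathcal J(\psi).$$

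For general $\psi$, apply this to $e^{t\Delta}\psi$. The heat semigroup commutes with translations, and $\operatorname{Ent}\psi=\int_0^\infty\mathcal J(e^{t\Delta}\psi)\,dt$. Integrating over $t$ proves the lemma. ∎

**Proof of Theorem 1.** Let $\mathcal B=\{q_U(\alpha)\ge\bar q(\alpha)+\eta\}$. We may assume $\mathbb P(\mathcal B)>0$, and we take $\psi=1_{\mathcal B}/\mathbb P(\mathcal B)$.

The quantity $\operatorname{Ent}\psi^\omega$ is the relative entropy of the law of $U\omega$ given $\mathcal B$, with respect to the uniform law. By Pinsker's inequality and Lemma 1,
$$\eta\le\mathbb E[q_U(\alpha)\mid\mathcal B]-\bar q(\alpha)\le\mathbb E_v\sqrt{\tfrac12\operatorname{Ent}\psi^{v/|v|}}\le\sqrt{\frac{\ln(1/\mathbb P(\mathcal B))}{n(\nu)}}.$$
The lower tail is treated in the same way.

For uniform $\ell_p$ noise, symmetry gives $n(\nu)=d$. For Gaussian noise, assume $\Sigma=\operatorname{diag}(\lambda_i)$, with $\sum\lambda_i=1$ and $\lambda_1$ largest. Then $\mathbb E[vv^T/|v|^2]$ is diagonal with entries $\lambda_ic_i$, where
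$$c_i=\int_0^\infty(1+2t\lambda_i)^{-1}\prod_j(1+2t\lambda_j)^{-1/2}\,dt.$$
Indices with $\lambda_i=0$ may be discarded. The largest entry is $\lambda_1c_1$. Since $c_1=\min_ic_i$ and $\sum\lambda_ic_i=1$, we have $c_1\le1$. Thus $n(\nu)\ge1/\lambda_1$.

For both families, the density of $v$ on its linear span is nonincreasing along rays. If $\alpha\le\alpha'$, the law of $\alpha'v$ therefore dominates $(\alpha/\alpha')^d$ times that of $\alpha v$. Their total variation distance is at most $d\ln(\alpha'/\alpha)$. A union bound over the points $\alpha_0e^{i\eta/d}\le\alpha_1$ gives the uniform statement. ∎

## C Robustness to Adversarial Perturbations

### C.1 Main Theorem

By scaling, we take $\sigma=1$. Since $T$ contains $0$ and a vector of length $R$, we have $R/\sqrt d\le Cm$. Theorem 2 rests on four lemmas. The first shows that $UT$ can imitate any Euclidean perturbation of length at most $m$.

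**Lemma 2.** *Let $r=t\omega$, with $|\omega|=1$ and $0\le t\le m$. Set $w=U^T\omega$, let $a(w)\in T$ maximize $\langle a,w\rangle$, and let $Z=(t/m)Ua(w)\in UT$. There is $\tau(w)\le|a(w)|/\sqrt d$ such that*
$$W_1\big(\operatorname{law}(Z\mid w),\ \mathcal N(r,\tau(w)^2I)\big)\le|h_T(w)-m|+\frac{3|a(w)|}{\sqrt d}.$$

*Proof.* We have $\langle Z,\omega\rangle=t\,h_T(w)/m$, which differs from $t$ by at most $|h_T(w)-m|$.

Multiplying $U$ on the left by a rotation that fixes $\omega$ does not change $w$. Given $w$, the component of $Z$ orthogonal to $\omega$ is therefore uniform on a sphere of $\omega^\perp$, of radius $\rho\le|a(w)|$. Represent it as $\rho G^\perp/|G^\perp|$, where $G^\perp$ is the projection of $G$ onto $\omega^\perp$. Its expected distance from $\rho G/\sqrt d$ is at most
$$\frac\rho{\sqrt d}\Big(\mathbb E\big|\sqrt d-|G^\perp|\big|+\mathbb E|\langle G,\omega\rangle|\Big)\le\frac{3\rho}{\sqrt d}.$$
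Take $\tau(w)=\rho/\sqrt d$. ∎

The other three lemmas serve the upper bound. Let $T_\rho=\{a\in T:|a|=\rho\}$, which is nonempty for $0\le\rho\le R$.

**Lemma 3.** *Let $a(U)\in T_\rho$ be any measurable choice, and let $Z=Ua(U)$. There is a coupling of $U$ with $N\sim\mathcal N(0,\rho^2I/d)$ such that $\mathbb E|Z-N|\le C_0m$, where $C_0$ is universal.*

*Proof.* Let $F$ be 1-Lipschitz, and consider the centered process $X_a=F(Ua)-\mathbb EF(\rho\theta)$ on $T_\rho$.

For $a,b\in T_\rho$, the vectors $y=(a+b)/2$ and $z=(a-b)/2$ are orthogonal. Given $Uy$, the vector $Uz$ is uniform on a sphere of radius $|z|$ in $(Uy)^\perp$. The increment
$$X_a-X_b=F(Uy+Uz)-F(Uy-Uz)$$
is an odd, 2-Lipschitz function of $Uz$. By (2), $\|X_a-X_b\|_{\psi_2}\le C|a-b|/\sqrt d$. Then (3) gives
$$\mathbb EF(Z)-\mathbb EF(\rho\theta)\le\mathbb E\max_{a\in T_\rho}X_a\le Cm.$$

By Kantorovich–Rubinstein duality, $W_1(Z,\rho\theta)\le Cm$. Moreover, $W_1(\rho\theta,\rho G/\sqrt d)\le\sqrt2\,\rho/\sqrt d\le Cm$. It remains to sample $N$ given $Z$ from an optimal coupling. ∎

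**Lemma 4.** *Let $N\sim\mathcal N(0,\tau^2I)$ and $s=\sqrt{1+\tau^2}$. Let $e$ be a random vector, possibly dependent on $N$, with $\mathbb E|e|^2\le V$. Then*
$$|\mathbb Eu_1(N+e)-\mathbb Eu_s(e)|\le\tau\sqrt V.$$

*Proof.* Let $G_1,G_2\sim\mathcal N(0,I/2)$ be independent of each other and of $(e,N)$. Set $X=e+G_1$ and $W=N+G_2$.

The relative entropy between $\mathcal N(a,I/2)$ and $\mathcal N(b,I/2)$ is $|a-b|^2$. It follows that $\mathrm I(X;N)\le\mathrm I(X;e)\le V$. By convexity of relative entropy and then the transport inequality,
$$\mathrm I(X;W)\le\mathbb E\,W_2^2\big(\operatorname{law}(N\mid X),\operatorname{law}(N)\big)\le2\tau^2\,\mathrm I(X;N)\le2\tau^2V.$$

Under the joint law of $(X,W)$, the mean of $f(X+W)$ is $\mathbb Eu_1(N+e)$. Under the product of the marginals, it is $\mathbb Eu_s(e)$. Pinsker's inequality concludes the proof. ∎

**Lemma 5.** *Let $e$ be a bounded random vector with $\mathbb E|e|^2\le V$, where $V>0$. Let $s\ge1$ and $\eta>0$. There is a random vector $Y$, obtained from $e$ and independent randomness, such that*
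$$\mathrm I(e;Y)\le\frac{V^2}{2\eta^2}\qquad\text{and}\qquad\big|\mathbb Eu_s(e)-\mathbb Eu_s\big(\mathbb E[e\mid Y]\big)\big|\le\frac\eta2.$$

*Proof.* Let $Y_t=te+B_t$, where $B$ is an independent Brownian motion. Let $(\mathcal F_t)$ be the filtration of $Y$, and set $b_t=\mathbb E[e\mid\mathcal F_t]$. By sufficiency, $b_t=\mathbb E[e\mid Y_t]$.

Since $(b_t)$ is a martingale, $\sum_{j\ge0}\mathbb E|b_{j+1}-b_j|^2\le V$. Some integer $0\le j<V/\eta^2$ therefore satisfies
$$\mathbb E|b_{j+1}-b_j|^2\le\eta^2.$$
Take $Y=Y_j$. Then $\mathrm I(e;Y)\le jV/2\le V^2/(2\eta^2)$.

By the innovation theorem, $Y_t-\int_0^tb_{t'}\,dt'$ is an $(\mathcal F_t)$-Brownian motion. The drift is bounded, so Girsanov's theorem applies (Liptser and Shiryaev, 2001, Chapter 7). Compare $Y$ on $[j,j+1]$ with a Brownian motion of constant drift $b_j$, and keep only the endpoint. This gives
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y_{j+1}-Y_j\mid\mathcal F_j)\,\big\|\,\mathcal N(b_j,I)\big)\le\frac12\int_j^{j+1}\mathbb E|b_t-b_j|^2\,dt\le\frac{\eta^2}2.$$

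Since $s\ge1$, we can write $u_s(r)=\mathbb E\tilde f(r+G)$ with $0\le\tilde f\le1$. As $Y_{j+1}-Y_j=e+(B_{j+1}-B_j)$, we have $\mathbb E\tilde f(Y_{j+1}-Y_j)=\mathbb Eu_s(e)$. By Pinsker's and Jensen's inequalities, this differs from $\mathbb Eu_s(b_j)$ by at most $\eta/2$. ∎

**Proof of Theorem 2.** Let $\Psi(U)=\max_{a\in T}u_1(Ua)$. This function is $R$-Lipschitz. By (2), it suffices to prove both inequalities for $\mathbb E\Psi$. Hypothesis (1) gives
$$\frac{Rm}{\sqrt d}\le\eta^4,\qquad\frac R{\sqrt d}\le R\sqrt{\frac{\ln d}d}\le\eta^4.\tag{9}$$

*Lower bound.* Fix $r$ with $|r|\le m$, and take $Z$ from Lemma 2. The function $h_T$ is $R$-Lipschitz, so $\mathbb E|h_T(w)-m|\le CR/\sqrt d$. Since $u_1$ is 1-Lipschitz,
$$\mathbb E\Psi\ge\mathbb Eu_1(Z)\ge\mathbb E\,u_{\sqrt{1+\tau(w)^2}}(r)-\frac{CR}{\sqrt d}\ge\min_{1\le s\le\sigma_+}u_s(r)-C\eta.$$

*Upper bound on one sphere.* Fix $\rho\in(0,R]$, and let
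$$\Psi_\rho(U)=\max_{a\in T_\rho}u_1(Ua)=u_1(Z),$$
where $Z\in UT_\rho$ is a maximizer. Take $N$ from Lemma 3, and set
$$\tau=\frac\rho{\sqrt d},\qquad s=\sqrt{1+\tau^2}\le\sigma_+,\qquad e=(Z-N)\,1\{|Z-N|\le C_0m/\eta\}.$$
Markov's inequality gives $\mathbb P\{Z\ne N+e\}\le\eta$. Also,
$$\mathbb E|e|^2\le\frac{C_0m}\eta\,\mathbb E|Z-N|\le V:=\frac{C_0^2m^2}\eta.$$
By (9), $\tau\sqrt V\le C_0\eta$. Take $Y$ from Lemma 5, and let $b=\mathbb E[e\mid Y]$. Lemmas 4 and 5 yield
$$\mathbb E\Psi_\rho\le\mathbb Eu_1(N+e)+\eta\le\mathbb Eu_s(b)+C\eta.\tag{10}$$

We now bound $|b|$. Let $\omega=b/|b|$, with a fixed unit vector used when $b=0$. The vector $e$ equals either $Z-N$ or $0$. Since $Z\in UT$ and $h_T\ge0$, in both cases
$$\langle e,\omega\rangle\le m+\Xi,\qquad\text{where }\ \Xi=|h_T(U^T\omega)-m|+|\langle N,\omega\rangle|.$$
The direction $\omega$ is a function of $Y$. Taking conditional expectations gives
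$$|b|\le m+\mathbb E[\Xi\mid Y].\tag{11}$$

If $\omega$ were a fixed unit vector, both terms of $\Xi$ would have $\psi_2$ norm at most $CR/\sqrt d$. Thus $\mathbb E\exp(cd\,\Xi^2/R^2)\le2$ under the product of the laws of $(U,N)$ and $\omega$. By data processing, the true joint law has relative entropy at most $\mathrm I(e;Y)$ with respect to this product. The Donsker–Varadhan inequality gives
$$\mathbb E\,\Xi^2\le\frac{CR^2}d\Big(1+\frac{V^2}{\eta^2}\Big).$$
Using (9), we deduce that
$$\mathbb E\,\Xi\le\frac{CR}{\sqrt d}\Big(1+\frac{m^2}{\eta^2}\Big)\le C\eta^2(1+m).$$

By (11) and Markov's inequality, $|b|\le(1+\eta)m+\eta$ outside an event of probability $C\eta$. The function $u_s$ is 1-Lipschitz and takes values in $[0,1]$. Hence (10) implies
$$\mathbb E\Psi_\rho\le\max_{|r|\le(1+\eta)m}u_s(r)+C\eta.\tag{12}$$
This inequality is immediate when $\rho=0$.

*Upper bound on $T$.* Let $\rho_i=iR/d$ for $0\le i\le d$. Since $T$ is star-shaped, each of its points is within $R/d$ of some $T_{\rho_i}$. Thus $\Psi\le\max_i\Psi_{\rho_i}+R/d$. Each $\Psi_{\rho_i}$ is $R$-Lipschitz, so (2) gives
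$$\mathbb E\Psi\le\max_i\mathbb E\Psi_{\rho_i}+CR\sqrt{\frac{\ln d}d}.$$
Together with (9) and (12), this proves the upper bound. ∎

### C.2 Application to Classifiers

**Proof of Theorem 3.** For $k\ne y$, let
$$f_k(z)=\tfrac12\big(1+1\{g(x+z)=k\}-1\{g(x+z)=y\}\big).$$
Its smoothing at level $s$ is $(1+M_{k,s})/2$. We apply Theorem 2 with tolerance $\eta'=\eta/(4C)$, where $C\ge1$ is the constant of that theorem. The resulting error on $M_{k,\sigma}$ is at most $\eta/2$. If $c$ is small enough, (1) holds for both sets below, and $\sigma_+\le(1+\eta)\sigma$.

First take $T=\delta^+K/m(K)$, and a class $k$ that attains the minimum defining $\delta^+$. The lower bound of Theorem 2 gives $\max_{UT}M_{k,\sigma}\ge\eta/2$. The label therefore changes somewhere in $x+UT$.

If $\delta^->0$, take next $T=(1-\eta)\delta^-K/m(K)$. Since $(1+\eta')(1-\eta)<1$, the upper bound gives $\max_{UT}M_{k,\sigma}\le-\eta/2$ for each $k\ne y$. The label is therefore constant on $x+UT$.

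A union bound over these $L$ applications proves the first statement. Under the additional hypothesis, (5) gives $|M_{k,s}-M_{k,\sigma}|\le\eta/4$ for all $s\in[\sigma,\sigma_+]$. The same argument then works for $J=\{\sigma\}$, with $\pm\eta/4$ in place of $\pm\eta/2$. ∎

## D Relation Between the Two Robustnesses

### D.1 Dependence on $p$

**Proof of Theorem 4.** Fix $\lambda$, and take $\eta$ from the definition of nondegeneracy. By (7), either assumption allows us to apply the corresponding version of Theorem 3 for large $d$. The failure probability is at most $2L\exp(-d^{\gamma})$ for some $\gamma>0$. We may decrease $\eta$ and take $\lambda$ arbitrarily small, so
$$r_p^*=(1+o(1))\,\frac{r_2^*}{\mu_pd^{1/2-1/p}}.\tag{13}$$

For uniform $\ell_p$ noise, set $\ell=\beta_pd^{1/2-1/p}$. For Gaussian noise, set $\ell=1$. In both cases $|v|/\ell\to1$ in probability, by (8) or by $\operatorname{Var}|v|^2\le2\|\Sigma\|_{\rm op}$. Condition (ii) then gives
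$$\begin{aligned}\bar q(\alpha)&\le\varepsilon-\eta+o(1)&&\text{for }\alpha\ell\le(1-2\lambda)\rho_*,\\ \bar q(\alpha)&\ge\varepsilon+\eta-o(1)&&\text{for }\alpha\ell=(1+3\lambda/2)\rho_*.\end{aligned}$$

For $\alpha\le\alpha_0:=r_2^*/\sqrt d$, we have $q_U(\alpha)\le\mathbb P\{|v|\ge\sqrt d\}=o(1)$. Apply Theorem 1 on $[\alpha_0,2\rho_*/\ell]$ with tolerance $\eta/6$. The failure probability tends to zero because $n(\nu)/\ln d\to\infty$. Since $\lambda$ is arbitrary,
$$r_{\nu,\varepsilon}=(1+o(1))\,\rho_*/\ell.$$
In particular, $r_{2,\varepsilon}\sim\rho_*$. Combining this with (13) proves both claims. ∎

### D.2 The $\sqrt d$ Law

**Proof of Theorem 5.** Translate and scale so that $x=0$ and $\sigma_0=1$. Let $A=\{z:g(z)\ne g(0)\}$ and $f=1_A$. The function $s\mapsto u_s(0)$ is continuous for $s>0$. Hence $u_s(0)\le\varepsilon$ for $s\le1$, with equality at $s=1$.

*(a)* Fix $\lambda\in(0,1)$, and let $T=(1-\lambda)z_\varepsilon\sigma B_p/m(B_p)$. By (7), $R/\sqrt d$ is bounded by a negative power of $d$. Thus $\sigma_+\le1$ for large $d$, and Theorem 2 applies with $\eta=1/\ln d$ and vanishing failure probability. By (4),
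$$\max_{a\in T}u_\sigma(Ua)\le\Phi(-\lambda z_\varepsilon)+o(1)<\frac12.$$
The label $g(0)$ therefore has a strict majority throughout $UT$. Since $\lambda$ is arbitrary, the claim follows.

For $p=1$, fix $\eta\le1$ such that $C\eta<(1/2-\varepsilon)/2$. Then fix $0<\lambda\le\eta^4/2$ such that $\Phi(2\lambda-z_\varepsilon)<(1/2+\varepsilon)/2$. For large $d$, the set $T=\lambda\sigma B_1/m(B_1)$ has $R\le\lambda\sigma\sqrt{d/\ln d}$. Hence (1) holds, $\sigma_+\le1$, and the failure probability tends to zero. The same argument applies.

*(b)* Constants in this part may depend on $p$ and $t$. Replace $A$ by a compact subset of Gaussian measure $\varepsilon-o(1)$. Let $T=tB_p/m(B_p)$, and set
$$h=(\ln d)^{-1},\qquad s=(\ln d)^{-2}.$$
Write $G=G_1+sG_2$, where $G_1\sim\mathcal N(0,(1-s^2)I)$ and $G_2\sim\mathcal N(0,I)$ are independent.

The closed set $S=\{y:u_s(y)\ge h\}$ satisfies $\mathbb P\{G_1\in S\}\ge\varepsilon-o(1)$. Two applications of (6) give
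$$\mathbb P\{\operatorname{dist}(G_1,S)\le t\}\ge\Phi(t-z_\varepsilon)-o(1)\tag{14}$$
and, uniformly for $y\in S$,
$$\mathbb P\{\operatorname{dist}(y+sG_2,A)\le h\}\ge\Phi\big(\Phi^{-1}(h)+h/s\big)=1-o(1).\tag{15}$$

Condition on a value of $G_1$ for which the event in (14) holds. Choose $r$ with $|r|\le t$ and $G_1+r\in S$. Let $w$, $a=a(w)$ and $Z\in UT$ be as in Lemma 2.

The coordinates of $a$ are proportional to $\operatorname{sign}(w_i)|w_i|^{p'-1}$. By the law of large numbers, the cosine of the angle between $a$ and $w$ converges in probability to
$$c_p=\frac{\mathbb E|\xi|^{p'}}{(\mathbb E|\xi|^{2p'-2})^{1/2}},\qquad\xi\sim\mathcal N(0,1).$$
This limit is positive, and by Cauchy–Schwarz it is less than $1$ unless $p=2$. Also, (2) gives $\langle a,w\rangle=t+O_{\mathbb P}(d^{-\gamma})$ for some $\gamma>0$. Hence $|a|\to t/c_p$ in probability.

Convolution with $\mathcal N(0,s^2I)$ turns a $W_1$ distance $\delta$ into a total variation distance at most $\delta/s$. Lemma 2 and (5) therefore show that the law of $Z+sG_2$ is within $o(1)$ of $\mathcal N(r,s^2I)$ in total variation. By (15), with probability $1-o(1)$ there is a vector $z$, chosen as a function of $G+Z$, such that
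$$|z|\le h,\qquad G+Z+z\in A.$$

We claim that $\|U^Tz\|_T=o(1)$ with probability $1-o(1)$. For $p\le2$, this follows from $\|\cdot\|_T=O(|\cdot|)$.

For $p>2$, condition further on $G_2$, $w$ and $Ua$. This determines $z$, while $U$ remains Haar-distributed on the orthogonal complement of $E=\operatorname{span}(w,a)$. Thus
$$U^Tz=\alpha_1w+\alpha_2a+z',$$
where $z'$ is uniform on a sphere of $E^\perp$ of radius at most $h$. Since $0<c_p<1$, we have $\alpha_1,\alpha_2=O(h)$ with probability $1-o(1)$. By (2) and a union bound, all coordinates of $w$ and $z'/h$ are $O(\sqrt{\ln d/d})$ with probability $1-o(1)$. Finally, $\|a\|_T\le1$ and $\|\cdot\|_T=O(\sqrt d\,\|\cdot\|_\infty)$. It follows that
$$\|U^Tz\|_T=O\big(h\sqrt{\ln d}\big)=o(1).$$

We have shown that $G+(1+o(1))UT$ meets $A$ with probability at least $\Phi(t-z_\varepsilon)-o(1)$. Apply this with a fixed $t'<t$, and then let $t'$ increase to $t$. ∎

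### D.3 Optimality

**Proof of Proposition 1.** Take $x=0$. The expansions below follow from the central limit theorem. They are uniform for $|r|=O(d^{1/4})$, since the terms linear in $G$ in each quadratic form are then $o_{\mathbb P}(\sqrt d)$.

*(a)* Let $d$ be even, let $Q(z)=\sum_{i\le d/2}z_i^2-\sum_{i>d/2}z_i^2$, and let $f=1\{Q>0\}$. For $s=1+o(1)$,
$$u_s(r)=\Phi\big(Q(r)/\sqrt{2d}\big)+o(1).$$
Let $T$ be the ball of radius $R=\lambda d^{1/4}$ in a subspace of dimension $d/2+1$. Then $m\sim R/\sqrt2$. Every rotation of this subspace meets the span of the first $d/2$ coordinate vectors nontrivially. Hence the maximum over $UT$ tends to $\Phi(\lambda^2/\sqrt2)$, whereas the Euclidean maximum tends to $\Phi(\lambda^2/(2\sqrt2))$.

*(b)* Consider the binary classifier given by $f(z)=1\{|z|^2>d+\lambda^2\sqrt d\}$. Then $u_1$ is an increasing function of $|r|$, and
$$u_1(r)=\Phi\Big(\frac{|r|^2/\sqrt d-\lambda^2}{\sqrt2}\Big)+o(1).$$
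The smoothed decision region is a ball of radius $r_2^*\sim\lambda d^{1/4}$, and (i) holds. In every basis $r_\infty^*=r_2^*/\sqrt d$, while $m(B_\infty)\sim\sqrt{2d/\pi}$.

*(c)* Let $f(z)=1$ if $z_1>1$ or $|z|^2>d+10\sqrt d$, and $f(z)=0$ otherwise. The first coordinate of $G$ and $(|G|^2-d)/\sqrt{2d}$ are asymptotically independent, so
$$u_1(r)=1-\Phi(1-r_1)\,\Phi\Big(\frac{10-|r|^2/\sqrt d}{\sqrt2}\Big)+o(1).$$
Thus $r_2^*$ tends to a positive constant, and (i) holds. For large $d$, every perturbation of Euclidean length $4d^{1/4}$ changes the label. Taking such a perturbation along a basis vector gives $r_p^*\le4d^{1/4}$. By (7),
$$m(B_p)\,r_p^*=O\big(d^{3/4-1/p}\big),$$
which tends to zero for $p<4/3$. ∎
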